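\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ra}{\Rightarrow}
\newcommand{\lv}{\mathrm{lv}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\ite}[3]{\mathsf{if}\;#1\;\mathsf{then}\;#2\;\mathsf{else}\;#3}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Add}{\mathit{Add}}
\newcommand{\Mul}{\mathit{Mul}}
\newcommand{\Suc}{\mathit{Suc}}
\newcommand{\Ap}{\mathit{Ap}}
\newcommand{\Pj}{\mathit{Pr}}

\title{Exponential time complete disjunction properties in intuitionistic predicate logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
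\maketitle

\begin{abstract}
Arai \cite{Arai} showed that it is polynomial time complete to find a derivable disjunct, given an intuitionistic propositional derivation of a disjunction with a Harrop antecedent. We classify this problem for predicate logic without equality, with predicate symbols of arbitrary arity. It remains P-complete when there is a single closed term. It is EXPTIME-complete with two or more constants and no function symbol. With a constant and a function symbol it is $k$-EXPTIME-complete for derivations of level at most $2k+1$, and $k$-EXPSPACE-complete for level at most $2k+2$. The level counts nested implications between formulas that have a strictly positive disjunction.
\end{abstract}

Let $\Gamma$ be a set of Harrop sentences. By the \emph{disjunction property}, DP, an intuitionistic derivation of $\Gamma\Ra\alpha_0\lor\alpha_1$ guarantees that some $\Gamma\Ra\alpha_i$ is derivable. We ask how hard it is to find such an $i$ from the derivation.

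In propositional logic polynomial time suffices. This is due to Buss and Mints \cite{BM} for natural deduction, to Buss and Pudl\'ak \cite{BP} for the sequent calculus, and to Ferrari, Fiorentini and Fiorino \cite{FFF05} for Harrop antecedents. Arai \cite{Arai} proved that the problem is P-complete, even when only one disjunct is derivable. The upper bound has since been extended to many propositional modal calculi \cite{ATJ}. For predicate logic, Buss and Mints \cite{BM} proved superexponential upper and lower bounds. An exponential upper bound for function-free languages goes back, as far as we know, to \cite{FFF02}. We know of no matching lower bound for such languages, and of no exact bounds for derivations of restricted logical complexity.

There are two ways to find a disjunct. One can close $\Gamma$ under the sequents of the derivation, read as Horn clauses. This is the method of \emph{immediately derivable sequents} used in \cite{BM,Arai}. Or one can run the derivation as a typed program. The cost of running such programs is non-elementary \cite{Statman}, and Terui \cite{Terui} determined it order by order: to evaluate a pure simply typed term of Boolean type is $k$-EXPTIME-complete at order $2k+2$ and $k$-EXPSPACE-complete at order $2k+3$. These lower bounds do not apply to the DP, because an algorithm may return any derivable disjunct. Indeed, in propositional logic the first method is polynomial at all orders.

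In this note we show how far that collapse extends. We give each derivation a \emph{level}, which ignores quantifiers and Harrop formulas. For derivations of level at most $\ell$ the DP is complete for the following classes, where $k\ge1$, cf.\ Theorem \ref{th:main}.
\begin{center}\small
\begin{tabular}{l|cccc}
signature & $\ell=1$ & $\ell=2$ & $\ell=2k+1$ & $\ell=2k+2$\\ \hline
one constant & P & P & P & P\\
two or more constants & P & PSPACE & EXPTIME & EXPTIME\\
with a function symbol & P & PSPACE & $k$-EXPTIME & $k$-EXPSPACE
\end{tabular}
\end{center}
Every signature has a constant, and predicate symbols of any arity are allowed. The first two rows also hold with no bound on the level. In the last row one unary function symbol is enough.

Thus the better of the two methods always gives the right complexity class. The polynomial bound of \cite{Arai} survives in predicate logic with one closed term, and a second constant destroys it, with no complexity assumption. In the function-free case the exponential dependence on the number of variables is optimal up to a constant in the exponent, cf.\ Corollary \ref{cor:var}.

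The main new point is the lower bounds. We have to build a short derivation of a disjunction, of exactly the permitted level, in which only the disjunct giving the result of a long computation is derivable. Several tools are borrowed. Section \ref{sec:closure} adapts the feasible slash of \cite{FFF05,Arai}. Corollary \ref{cor:eval} and Proposition \ref{prp:hard} form a variant of Terui's theorem for products and primitive Booleans; we prove them because the exact level matters. The idea of combining reduction with semantic evaluation is from \cite{Terui}, and the counters of higher type follow \cite{Mairson,HK}. Computations are described by Horn sentences as for Datalog, cf.\ \cite{DEGV}. Proposition \ref{prp:cut} is Solovay's shortening of cuts, cf.\ \cite{Pudlak}.

\section{Natural deduction {\sf NJ}}

A \emph{signature} $\Sigma$ is a finite set of constants and of function symbols of positive arity, with at least one constant. Formulas are built from $\Sigma$-terms and arbitrary predicate symbols by $\bot,\land,\lor,\supset,\forall,\exists$. There is no equality. The antecedent $\Delta$ of a sequent $\Delta\Ra\alpha$ is a finite set of formulas. Derivations are trees, and $|d|$ is the number of symbols in $d$.

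The calculus {\sf NJ} extends {\sf NJp} of \cite{Arai}. Its axioms are $\alpha,\Delta\Ra\alpha$ and $\bot,\Delta\Ra p$ for atomic $p$. It has the usual introduction and elimination rules for $\land,\lor,\supset$, and the following rules, with the usual conditions on the eigenvariable $x$ in $(\forall I)$ and $(\exists E)$:
\[
\frac{\Delta\Ra\alpha(x)}{\Delta\Ra\forall x\,\alpha(x)}\,(\forall I)\qquad
\frac{\Delta\Ra\forall x\,\alpha(x)}{\Delta\Ra\alpha(t)}\,(\forall E)
\]
\[
\frac{\Delta\Ra\alpha(t)}{\Delta\Ra\exists x\,\alpha(x)}\,(\exists I)\qquad
\frac{\Delta\Ra\exists x\,\alpha(x)\quad \alpha(x),\Delta\Ra\beta}{\Delta\Ra\beta}\,(\exists E)
\]

\begin{definition}
An occurrence of a subformula is \emph{strictly positive} if it does not lie in the premiss of any implication. A formula is \emph{inert} if it has no strictly positive disjunction. It is \emph{Harrop} if it has neither a strictly positive disjunction nor a strictly positive existential subformula.
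\end{definition}

\begin{definition}
The \emph{level} $\lv(\alpha)$ of an inert formula is $-1$. For the other formulas let
\[
\begin{array}{ll}
\lv(\alpha\lor\beta)=\max\{0,\lv(\alpha),\lv(\beta)\}, & \lv(\alpha\land\beta)=\max\{\lv(\alpha),\lv(\beta)\},\\[2pt]
\lv(\alpha\supset\beta)=\max\{\lv(\alpha)+1,\lv(\beta)\}, & \lv(\forall x\,\alpha)=\lv(\exists x\,\alpha)=\lv(\alpha).
\end{array}
\]
The level of a sequent $\Delta\Ra\beta$ is that of $\bigwedge\Delta\supset\beta$. The level of a derivation is the largest level of its sequents.
\end{definition}

So a derivation has level at most $\ell$ iff, in each sequent $\Delta\Ra\beta$ with $\beta$ not inert, $\beta$ has level at most $\ell$ and the members of $\Delta$ have level at most $\ell-1$.

A \emph{cut} on $\beta$ infers $\Delta\Ra\gamma$ from $\Delta\Ra\beta$ and $\beta,\Delta\Ra\gamma$ by $(\supset I)$ and $(\supset E)$. Its level is no larger than those of its premisses. We use weakening tacitly, by adding formulas to all antecedents of a subderivation.

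\begin{definition}
$\DP(\Sigma,\ell)$ is the following problem. The input is a derivation over $\Sigma$, of level at most $\ell$, of a closed sequent $\Gamma\Ra\alpha_0\lor\alpha_1$ in which all members of $\Gamma$ are Harrop. The task is to find an $i$ such that $\Gamma\Ra\alpha_i$ is derivable. We write $\ell=\infty$ if the level is not restricted.
\end{definition}

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The classes $k$-EXPTIME and $k$-EXPSPACE are given by the bound $\exp_k(n^{O(1)})$ on deterministic time and space. Put
\[
\K_{2k+1}=k\mbox{-EXPTIME},\qquad \K_{2k+2}=k\mbox{-EXPSPACE}\qquad(k\ge0).
\]
Thus $\K_1,\K_2,\K_3$ are P, PSPACE and EXPTIME.

We say that $\DP(\Sigma,\ell)$ is \emph{in} a class if some algorithm solves it within the resources of that class. It is \emph{hard} for the class if each language $L$ in the class has a reduction $w\mapsto d_w$ to it such that exactly one disjunct of $d_w$ is derivable, and this is $\alpha_1$ iff $w\in L$. Reductions use logarithmic space for P, and polynomial time for the other classes. \emph{Complete} means both.

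\section{Immediately derivable sentences}\label{sec:closure}

In this section $\Sigma$ consists of $c$ constants. Fix a derivation $d$ of a closed sequent $\Gamma\Ra\alpha_0\lor\alpha_1$ with $\Gamma$ Harrop. The letter $\theta$ ranges over substitutions of constants for all variables.

\begin{definition}
The set $\mathcal I$ of \emph{immediately derivable} sentences is the least set containing $\Gamma$ such that $\Delta\theta\subseteq\mathcal I$ implies $\beta\theta\in\mathcal I$, for every sequent $\Delta\Ra\beta$ of $d$ and every $\theta$.

For a Harrop sentence $\alpha$, let $|\alpha$ mean $\alpha\in\mathcal I$. For any other sentence, $|\alpha$ means that $\alpha\in\mathcal I$ and the relevant clause below holds.
\begin{enumerate}
\item For $\beta_0\land\beta_1$: $|\beta_i$ for both $i$. For $\beta_0\lor\beta_1$: $|\beta_i$ for some $i$.
\item For $\beta\supset\gamma$: if $|\beta$, then $|\gamma$.
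\item For $\forall x\,\beta(x)$: $|\beta(a)$ for all constants $a$. For $\exists x\,\beta(x)$: $|\beta(a)$ for some constant $a$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prp:slash}
Let $\Delta\Ra\beta$ occur in $d$. If $|\delta\theta$ for all $\delta\in\Delta$, then $|\beta\theta$.
\end{proposition}

\begin{proof}
We use induction on the subderivation, for all $\theta$ at once. The definition of $\mathcal I$ gives $\beta\theta\in\mathcal I$. This settles the case of a Harrop formula $\beta$, and with it the axiom for $\bot$. The other axiom is trivial.

Let $\beta$ be non-Harrop. For an introduction rule, the required clause is the induction hypothesis. For $(\forall I)$ we let $\theta$ vary at the eigenvariable, and for $(\exists I)$ we note that $t\theta$ is a constant. For an elimination rule the major premiss is non-Harrop too, so its clause is available. For $\land,\supset,\forall$ that clause gives $|\beta\theta$. For $\lor,\exists$ it gives a disjunct or a constant, with which we apply the induction hypothesis to a minor premiss.
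\end{proof}

We have $|\gamma$ for all $\gamma\in\Gamma$, so $\alpha_0$ or $\alpha_1$ lies in $\mathcal I$. Every member of $\mathcal I$ is derivable from $\Gamma$. A sequent with $v$ free variables has $c^v$ instances, and $\mathcal I$ is computed from all these instances by unit propagation. We obtain the following.

\begin{theorem}\label{th:closure}
Let $\Sigma$ consist of $c$ constants. For derivations $d$ with at most $v$ free variables in each sequent, $\DP(\Sigma,\infty)$ is solvable in time polynomial in $c^v|d|$. In particular it is in {\rm P} if $c=1$, and in {\rm EXPTIME} for every $c$.
\end{theorem}

\section{Evaluation algorithms}

\subsection{Programs}

\emph{Types} are built from $\B$ by $\times$ and $\to$. Their levels are given by $\lv(\B)=0$, $\lv(\sigma\times\tau)=\max\{\lv(\sigma),\lv(\tau)\}$ and $\lv(\sigma\to\tau)=\max\{\lv(\sigma)+1,\lv(\tau)\}$.

\emph{Programs} are the typed terms built from variables and $0,1:\B$ by
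\[
\lambda x.P,\quad PQ,\quad\langle P_0,P_1\rangle,\quad\pi_iP,\quad\ite{P}{Q_1}{Q_0}.
\]
The test $P$ of a conditional has type $\B$, and its branches may have any common type. A program of type $\tau$ has a value $\den{P}$ in the finite set $D_\tau$, depending on the values of its free variables. Here $D_\B=\{0,1\}$, and $\times,\to$ denote products and full function spaces.

The level of a program is that of its type. Its \emph{rank} is the largest level of its variables, free or bound, and is $0$ if there are none. In a program of rank $r$ every subterm has level at most $r+1$, by induction. Hence every argument $Q$ of an application $PQ$ has level at most $r$.

$|P|$ denotes the number of nodes of $P$. In this subsection $n\ge2$ bounds the sizes of the types of all subterms.

\begin{proposition}\label{prp:reduce}
Let $r\ge1$. A closed program $M:\B$ of rank at most $r$ can be converted to one of rank at most $r-1$, with the same value, the same bound $n$, and at most $3^{|M|}$ nodes. The time is polynomial in $3^{|M|}$ and $n$.
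\end{proposition}

\begin{proof}
A \emph{stack} $S$ is a list of programs and projections, and $NS$ is the result of applying them to $N$ in order. Suppose that $N$ has rank at most $r$, that $NS$ has level at most $r$, and that $S$ has no bound variable of level $r$ or more. We define $\Phi(N,S)$ by recursion on $N$, writing $\Phi(N)$ if $S$ is empty and renaming bound variables to avoid capture.
\begin{align*}
\Phi(x,S)&=xS, & \Phi(i)&=i\quad(i=0,1),\\
\Phi(PQ,S)&=\Phi(P,\Phi(Q)S), & \Phi(\pi_iP,S)&=\Phi(P,\pi_iS),\\
\Phi(\langle P_0,P_1\rangle)&=\langle\Phi(P_0),\Phi(P_1)\rangle, & \Phi(\langle P_0,P_1\rangle,\pi_iS)&=\Phi(P_i,S),\\
\Phi(\lambda x.P)&=\lambda x.\Phi(P),
\end{align*}
\begin{align*}
\Phi(\lambda x.P,QS)&=\begin{cases}\Phi(P,S)[Q/x]&\mbox{if }\lv(x)=r,\\ (\lambda x.\Phi(P,S))Q&\mbox{otherwise,}\end{cases}\\
\Phi(\ite{P}{Q_1}{Q_0},S)&=\ite{\Phi(P)}{\Phi(Q_1,S)}{\Phi(Q_0,S)}.
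\end{align*}
In the clause for $\Phi(\lambda x.P)$ we have $\lv(x)<r$, because $\lambda x.P$ has level at most $r$. By induction $\Phi(N,S)$ has the value of $NS$, binds no variable of level $r$ or more, and has no type larger than those in $NS$.

Let $\omega(S)$ be the product of a factor $|Q|+2$ for each program $Q$ in $S$ and a factor $2$ for each projection. Then $|\Phi(N,S)|\le3^{|N|}\omega(S)$ by induction on $N$. For a variable this follows from $|xS|\le\omega(S)$. For an application use $3^{|Q|}+2\le3^{|Q|+1}$. For a substitution use $|P'[Q/x]|\le|P'|\cdot|Q|$. The remaining clauses are immediate. Each subterm is visited at most once, and $\Phi(M)$ is the required program.
\end{proof}

\begin{proposition}\label{prp:run}
Fix $k\ge0$. The value of a closed program $M:\B$ of rank at most $k+1$ can be computed in space $|M|^{O(1)}\exp_k(n^{O(1)})$ and time $\exp_k(n^{O(1)})^{O(|M|)}$. If the rank is $0$, polynomial time suffices.
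\end{proposition}

\begin{proof}
A \emph{query} for a type is a list of arguments and projections leading from that type to $\B$. The number $q(\tau)$ of queries satisfies $q(\B)=1$, $q(\sigma\times\tau)=q(\sigma)+q(\tau)$ and $q(\sigma\to\tau)=2^{q(\sigma)}q(\tau)$. So $q(\tau)\le\exp_k(n^{O(1)})$ if $\lv(\tau)\le k$.

We represent a value of level at most $k$ by the \emph{table} of its answers to all queries. We represent a value of level $k+1$ by a \emph{closure} $(Q,\eta)$, where the environment $\eta$ assigns tables or closures to the free variables of the subterm $Q$. The procedure $E(N,\eta,S)$ returns the answer of $N$ to the query $S$.
\begin{enumerate}
\item A constant is returned. A conditional evaluates its test and passes $S$ to the selected branch.
\item A projection is put in front of $S$. A pair removes the first entry of $S$ and continues with that component. An abstraction moves the first entry of $S$ into $\eta$ and continues with its body.
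\item For $N=PQ$, if $\lv(Q)\le k$, compute the table of $Q$ by calling $E(Q,\eta,S')$ for every query $S'$. Otherwise form the closure $(Q,\eta)$. Put the result in front of $S$ and continue with $P$.
\item For a variable bound to a table, look up $S$. For a variable bound to a closure $(Q,\eta')$, call $E(Q,\eta',S)$.
\end{enumerate}
Let the weight of a call be $|N|$ plus the sum of $|Q|$ over the closures $(Q,\eta')$ accessible, hereditarily, from $\eta$ and $S$. Each closure is counted once. The weight drops with every recursive call. This is clear in cases 1--3. In case 4 only closures older than $(Q,\eta')$ are accessible from $\eta'$. Moreover $S$ contains no closure, since the arguments of a variable of level $k+1$ have level at most $k$.

Hence the depth of recursion is at most $|M|$. With environments and queries kept as linked lists, a call stores a few pointers, one table and one query. It makes at most $\exp_k(n^{O(1)})$ further calls. This gives both bounds.

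For rank $0$ all arguments are tuples of bits. Let $E$ return a whole tuple, so that $S$ need only lead to a type of level $0$. A pair with empty $S$ evaluates both components. Then each subterm is visited at most once.
\end{proof}

\begin{corollary}\label{cor:eval}
For fixed $r\ge0$, closed programs of type $\B$ and rank at most $r$ can be evaluated within $\K_{r+1}$.
\end{corollary}

\begin{proof}
Let $n$ be the length of the input, types included. The case $r=0$ is in Proposition \ref{prp:run}. If $r=2k+1$, apply Proposition \ref{prp:reduce} $k$ times. The result has rank at most $k+1$ and size $\exp_k(n^{O(1)})$, and the space bound of Proposition \ref{prp:run} applies. If $r=2k\ge2$, apply it $k-1$ times. The result has rank at most $k+1$ and size $s\le\exp_{k-1}(n^{O(1)})$, and $\exp_k(n^{O(1)})^{O(s)}\le\exp_k(n^{O(1)})$.
\end{proof}

\subsection{A slash with values}

Now $\Sigma$ is arbitrary. Fix an input $d$ of $\DP(\Sigma,\ell)$ with $1\le\ell<\infty$ and endsequent $\Gamma\Ra\alpha_0\lor\alpha_1$.

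For the moment we admit a type $\mathsf 1$ with a single value $*$. Let $\tau(\alpha)=\mathsf 1$ for atomic $\alpha$ and for $\bot$. Let $\tau$ send $\land$ to $\times$ and $\supset$ to $\to$, and let it ignore quantifiers. Finally put
\[
\tau(\beta_0\lor\beta_1)=\B\times\tau(\beta_0)\times\tau(\beta_1).
\]
We write the components of a triple $z$ as $z_{\rm tag},z_0,z_1$.

To each subderivation ending in $\Delta\Ra\beta$ we assign a program of type $\tau(\beta)$, with free variables among $x_\delta:\tau(\delta)$ for $\delta\in\Delta$. An axiom gives a variable or $*$. The rules for $\land$ and $\supset$ give pairing, projection, abstraction and application. The rules $(\forall I),(\forall E),(\exists I)$ leave the program unchanged, and $(\exists E)$ gives $(\lambda x.Q)P$, where $P$ comes from the major premiss. The rule $(\lor I)$ gives $\langle0,P,o\rangle$ or $\langle1,o,P\rangle$, where the dummy $o$ is built from $0$ and $*$ by pairing and abstraction. The rule $(\lor E)$ gives
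\[
\bigl(\lambda z.\,\ite{z_{\rm tag}}{(\lambda x_{\beta_1}.Q_1)z_1}{(\lambda x_{\beta_0}.Q_0)z_0}\bigr)P.
\]

The next definition adds values to Aczel's slash \cite{Aczel}, in the manner of modified realizability.

\begin{definition}
For a sentence $\alpha$ and $a\in D_{\tau(\alpha)}$, $a\Vdash\alpha$ means that $\Gamma\Ra\alpha$ is derivable and that, for compound $\alpha$, the relevant clause below holds.
\begin{enumerate}
\item For $\beta_0\land\beta_1$: $\pi_ia\Vdash\beta_i$ for both $i$. For $\beta_0\lor\beta_1$: $a_i\Vdash\beta_i$ for $i=a_{\rm tag}$.
\item For $\beta\supset\gamma$: $a(b)\Vdash\gamma$ whenever $b\Vdash\beta$.
\item For $\forall x\,\beta(x)$: $a\Vdash\beta(t)$ for all closed terms $t$. For $\exists x\,\beta(x)$: $a\Vdash\beta(t)$ for some closed term $t$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prp:sound}
Let $P$ be the program of $d$. Then $P$ has a unique value, and $\Gamma\Ra\alpha_i$ is derivable for $i=\den{P}_{\rm tag}$.
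\end{proposition}

\begin{proof}
If $\gamma$ is a Harrop sentence, then $D_{\tau(\gamma)}$ is a singleton. If also $\Gamma\Ra\gamma$ is derivable, then its element $a$ satisfies $a\Vdash\gamma$, by induction on $\gamma$. Indeed the conjuncts, instances and conclusions of Harrop formulas are Harrop, and $b\Vdash\beta$ implies that $\Gamma\Ra\beta$ is derivable. This applies to all $\gamma\in\Gamma$.

Let $Q$ be the program of a subderivation ending in $\Delta\Ra\beta$, and let $\theta$ substitute closed terms for all variables. We claim that $\den{Q}\Vdash\beta\theta$ whenever each $x_\delta$ has a value $a_\delta\Vdash\delta\theta$. The derivability of $\Gamma\Ra\beta\theta$ follows by substitution and cuts. The clause for $\beta\theta$ follows by induction on the subderivation, rule by rule as in Proposition \ref{prp:slash}. Dummies cause no trouble, since clause 1 mentions only the tagged component. For the endsequent the claim gives $\den{P}\Vdash\alpha_0\lor\alpha_1$.
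\end{proof}

The set $D_{\tau(\alpha)}$ is a singleton exactly when $\alpha$ is inert. Delete all subterms and binders with singleton types from $P_{\rm tag}$, using the bijections
\[
\mathsf 1\times\tau\cong\tau\cong\tau\times\mathsf 1,\qquad(\mathsf 1\to\tau)\cong\tau,\qquad(\sigma\to\mathsf 1)\cong\mathsf 1.
\]
In polynomial time we get a closed program of type $\B$ with the same value. For non-inert $\alpha$, what remains of $\tau(\alpha)$ has level $\lv(\alpha)$.

Three kinds of variables survive. A variable $x_\delta$ belongs to the antecedent of a sequent with non-inert succedent, so its level is at most $\ell-1$. A variable $z$ from $(\lor E)$ has level $\max\{0,\lv(\beta_0),\lv(\beta_1)\}\le\ell-1$ for the same reason. A variable bound in a dummy has a level below that of a succedent. So the rank is at most $\ell-1$, and Corollary \ref{cor:eval} gives the following.

\begin{theorem}\label{th:eval}
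For every $\Sigma$ and $1\le\ell<\infty$, $\DP(\Sigma,\ell)$ is in $\K_\ell$.
\end{theorem}

\section{Exponential time completeness}\label{sec:exp}

Let a language $L$ be decided by a deterministic one-tape Turing machine. The input $w$ is written immediately to the left of square $0$. The head starts on square $0$, and finally rests there in an accepting or a rejecting state. Let $A$ consist of the tape symbols and the pairs of a state and a tape symbol. As in \cite{JL,Arai}, a function $f:A^3\to A$ gives the next content of a square from the present contents of the square and its two neighbours. Let $\mathrm{out}:A\to\{0,1\}$ be $1$ just on the pairs with the accepting state.

Choose $m\ge3$ larger than the number of squares used, and close the tape into a cycle $\mathbb Z/m$. Let $u_0:\mathbb Z/m\to A$ be the initial configuration, and
\begin{equation}\label{eq:step}
u_{t+1}(i)=f\bigl(u_t(i),u_t(i+1),u_t(i+2)\bigr).
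\end{equation}
Then $u_t(i)$ is the content of square $i+t$ at time $t$. Hence if $T$ is a multiple of $m$ and at least the running time,
\begin{equation}\label{eq:out}
w\in L\iff\mathrm{out}(u_T(0))=1.
\end{equation}

A \emph{Horn sentence} has the form $\forall\bar x(p_1\land\dots\land p_j\supset p)$ with $j\ge0$ and atomic $p_1,\dots,p_j,p$. Each of our reductions names a classical structure and builds a derivation of $\Theta\Ra q_0\lor q_1$. Here $\Theta$ is the set of Horn sentences that the derivation uses, and all of them will be true in the structure. The atom $q_i$ will be true just for the correct answer $i$. So the wrong disjunct is not derivable, even classically, and the correct one is derivable by Proposition \ref{prp:sound}. We omit $\Theta$ from antecedents.

For $L$ in P we recall the derivation in \cite[Section 5]{Arai}. Take $m=T$ polynomial in $|w|$. Let the atom $X_{a,i,t}$ be true iff $u_t(i)=a$, and let $\kappa_t\equiv\bigwedge_i\bigvee_aX_{a,i,t}$. The true atoms for $t=0$ give $\kappa_0$. By (\ref{eq:step}), a distinction of $|A|^3$ cases for each $i$ gives $\kappa_t\Ra\kappa_{t+1}$. The clauses $X_{a,0,T}\supset q_{\mathrm{out}(a)}$ give $\kappa_T\Ra q_0\lor q_1$. Cuts on the formulas $\kappa_t$, which have level $0$, yield a derivation of level at most $1$. It is computable in logarithmic space. So $\DP(\Sigma,1)$ is P-hard for every $\Sigma$.

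\begin{proposition}\label{prp:two}
If $\Sigma$ has two distinct closed terms, then $\DP(\Sigma,2)$ is {\rm PSPACE}-hard and $\DP(\Sigma,3)$ is {\rm EXPTIME}-hard.
\end{proposition}

\begin{proof}
The structure has domain $\{0,1\}$. We may assume that terms $0,1$ name its elements: use two constants, or a constant $0$ and $g(0,\dots,0)$ for a function symbol $g$. Let $T=2^n$ with $n$ polynomial in $|w|$. Tuples $\bar t,\bar x$ of length $n$ are read as binary numbers $t,x$. For $e=0,1$ we define a formula $\kappa^e(\bar t)$, which says that the configuration $u_{t+e}$ is determined.

For $\ell=2$ and $L$ in PSPACE, let $m\le T$ be a power of two that is polynomial in $|w|$. Let $X^e_{a,i}(\bar t)$ be true iff $u_{t+e}(i)=a$, and put
\[
\kappa^e(\bar t)\equiv\bigwedge_{i<m}\bigvee_{a\in A}X^e_{a,i}(\bar t).
\]
For $\ell=3$ and $L$ in EXPTIME, let $m=2^n$. Let $X^e_a(\bar t,\bar x)$ be true iff $u_{t+e}(x)=a$, and $B_i(y)$ iff $y=i$. Put
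\[
b(\bar x)\equiv\bigwedge_{j=1}^n\bigl(B_0(x_j)\lor B_1(x_j)\bigr),\qquad
\kappa^e(\bar t)\equiv\forall\bar x\Bigl(b(\bar x)\supset\bigvee_{a\in A}X^e_a(\bar t,\bar x)\Bigr).
\]
In both cases $\kappa^e$ has level $\ell-2$. We claim that the following sequents have derivations of polynomial size and level at most $\ell$. Here $0^j$ and $1^j$ are blocks of $j$ equal terms, and $\bar s$ is a tuple of variables of the remaining length.
\begin{enumerate}
\item[(a)] $\Ra\kappa^0(0^n)$.
\item[(b)] $\kappa^0(\bar t)\Ra\kappa^1(\bar t)$.
\item[(c)] $\kappa^1(\bar s01^j)\Ra\kappa^0(\bar s10^j)$ for $j<n$.
\item[(d)] $\kappa^1(1^n)\Ra q_0\lor q_1$.
\end{enumerate}
For $\ell=2$, the sequents (a), (b), (d) are derived as in the case of P. For (c) use the Horn sentences $X^1_{a,i}(\bar s01^j)\supset X^0_{a,i}(\bar s10^j)$, universally closed.

Let $\ell=3$. Then (c) is derived in the same way, and (d) follows by instantiating $\bar x$ with $0^n$ and using $B_0(0)$. For (a), assume $b(\bar x)$ and distinguish cases on $x_1,x_2,\dots$, stopping when the bits read determine $u_0(x)$. Only $|w|+1$ squares are not blank, so there are $O(n(|w|+1))$ cases. Each is closed by a Horn sentence $B_{i_1}(x_1)\land\dots\land B_{i_j}(x_j)\supset X^0_a(0^n,\bar x)$.

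For (b), let $\Suc(\bar x,\bar y)$ be true iff $y=x+1$ modulo $2^n$. We first derive
\[
b(\bar x)\Ra\exists\bar y\bigl(\Suc(\bar x,\bar y)\land b(\bar y)\bigr).
\]
Distinguish cases on $x_n,x_{n-1},\dots$ until $B_0$ is first met. If this happens at $x_j$, the witness is $x_1\cdots x_{j-1}10^{n-j}$. If it never happens, the witness is $0^n$. In each of these $n+1$ cases a Horn sentence gives $\Suc$, while $b(\bar y)$ follows from $b(\bar x)$, $B_0(0)$ and $B_1(1)$. Using this sequent twice, we obtain the next two squares $\bar y,\bar z$ after $\bar x$. Apply $\kappa^0(\bar t)$ to $\bar x,\bar y,\bar z$, and close the $|A|^3$ cases by
\begin{multline*}
\Suc(\bar x,\bar y)\land\Suc(\bar y,\bar z)\land X^0_a(\bar t,\bar x)\land X^0_{a'}(\bar t,\bar y)\land X^0_{a''}(\bar t,\bar z)\\
\supset X^1_{f(a,a',a'')}(\bar t,\bar x).
\end{multline*}
This proves the claim.

For $j\le n$ let
\[
\rho_j\equiv\forall\bar s\bigl(\kappa^0(\bar s0^j)\supset\kappa^1(\bar s1^j)\bigr).
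\]
It has level $\ell-1$, and $\rho_0$ follows from (b). To derive $\rho_j\Ra\rho_{j+1}$, pass along
\[
\kappa^0(\bar s00^j),\quad\kappa^1(\bar s01^j),\quad\kappa^0(\bar s10^j),\quad\kappa^1(\bar s11^j)
\]
by $\rho_j$, then (c), then $\rho_j$ again. Cuts on $\rho_0,\dots,\rho_{n-1}$ give $\rho_n$, that is, $\kappa^0(0^n)\supset\kappa^1(1^n)$. With (a) and (d) we reach $q_0\lor q_1$. The whole derivation has polynomial size and level at most $\ell$, and the reduction is correct by (\ref{eq:out}).
\end{proof}

For $\ell=3$ each sequent above has $O(n)$ free variables. By the time hierarchy theorem, some language is decided by a one-tape machine in time $2^{O(|w|)}$ but by no machine in time $O(2^{|w|})$. For this language we can take $n=O(|w|)$. So the factor $c^v$ in Theorem \ref{th:closure} cannot be avoided.

\begin{corollary}\label{cor:var}
Let $\Sigma$ consist of two constants. There is an $\varepsilon>0$ such that $\DP(\Sigma,3)$ is not solvable in time $2^{\varepsilon v}|d|^{O(1)}$, where $v$ is the largest number of free variables in a sequent of $d$.
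\end{corollary}

\section{Completeness with a function symbol}

In this section $\Sigma$ contains a constant $0$ and a function symbol $g$. We first write hard programs. Then we turn any program into a derivation in which only the value of the program is derivable, and whose level is at most the rank plus one.

\subsection{Hard programs}

\begin{proposition}\label{prp:hard}
Let $r\ge2$ and let $L$ be in $\K_{r+1}$. From $w$ one can compute in polynomial time a closed program of type $\B$ and rank at most $r$ whose value is $1$ iff $w\in L$.
\end{proposition}

\begin{proof}
Let $n$ be polynomial in $|w|$, and put $e_j=\exp_{j+1}(n)$. For a type $\tau$ define
\begin{gather*}
\mathsf{two}_\tau=\lambda h^{\tau\to\tau}.\lambda x^\tau.\,h(hx),\\
\mathsf{it}_0^\tau=\lambda h.\,\underbrace{\mathsf{two}_\tau(\cdots(\mathsf{two}_\tau}_{n}\,h)\cdots),\qquad
\mathsf{it}_{j+1}^\tau=\mathsf{it}_j^{\tau\to\tau}\,\mathsf{two}_\tau.
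\end{gather*}
By induction, $\mathsf{it}_j^\tau$ maps a function to its $e_j$-th iterate, and has rank $\lv(\tau)+j+1$.

Let $\C_0=\B^n$ and $\C_{j+1}=\C_j\to\B$, so that $\lv(\C_j)=j$. We identify $D_{\C_j}$ with $\mathbb Z/e_j$. A tuple of bits is a binary number, and $u\in D_{\C_{j+1}}$ is the number $\sum_{i<e_j}u(i)2^{e_j-1-i}$. We define programs $\mathsf{zero}_j$, $\mathsf{suc}_j$ and $\mathsf{null}_j$ for zero, successor and the test for zero. They will have rank at most $\max\{0,2j-1\}$.

For $j=0$ use Boolean formulas. For the step, let $u:\C_{j+1}$, and let $F_u$ be the program on $\C_j\times\B$ given by
\[
F_u\langle i,b\rangle=\ite{\mathsf{null}_j(\mathsf{suc}_j\,i)}{\langle i,b\rangle}{\langle\mathsf{suc}_j\,i,\ b\land u(\mathsf{suc}_j\,i)\rangle}.
\]
The second component $\mathsf{all}(u,i)$ of $\mathsf{it}_j\,F_u\,\langle i,1\rangle$ is $\bigwedge_{i<i'<e_j}u(i')$. This program has rank at most $2j+1$. Put
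\begin{gather*}
\mathsf{zero}_{j+1}=\lambda i.0,\qquad\mathsf{suc}_{j+1}=\lambda u.\lambda i.\,u(i)\oplus\mathsf{all}(u,i),\\
\mathsf{null}_{j+1}=\lambda u.\,\neg u(\mathsf{zero}_j)\land\mathsf{all}(\lambda i.\neg u(i),\mathsf{zero}_j),
\end{gather*}
where $\oplus$ is addition modulo $2$. For fixed $j$ these programs have polynomial size.

Let $r$ be $2k$ or $2k+1$, where $k\ge1$. Take a machine for $L$ as in Section \ref{sec:exp}, and code $A$ in $\B^a$ for a constant $a$. Put $m=e_{k-1}$. Put $T=e_{k-1}$ if $r=2k$, and $T=e_k$ if $r=2k+1$. For a suitable polynomial $n$ the conditions for (\ref{eq:out}) hold. In the second case this is because the machine has at most $2^m$ configurations.

A configuration is a value of the type $\tau=\C_{k-1}\to\B^a$, of level $k$. By (\ref{eq:step}), one step is a program $\mathsf{step}:\tau\to\tau$ that uses $\mathsf{suc}_{k-1}$. The initial configuration is a program $\mathsf{init}:\tau$, which on input $i$ tests whether $i+j=0$ for $j=0,\dots,|w|$. Both have rank at most $2k$. The required program is
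\[
\mathrm{out}\bigl(\mathsf{it}^\tau_{r-k-1}\;\mathsf{step}\;\mathsf{init}\;\mathsf{zero}_{k-1}\bigr).
\]
It performs $e_{r-k-1}=T$ steps, and its rank is $k+(r-k-1)+1=r$.
\end{proof}

\subsection{From programs to derivations}

Fix a closed program $M:\B$ of rank $r$, with distinct bound variables. We keep the conventions on $\Theta$ from Section \ref{sec:exp}. The structure has domain $\mathbb N$, with $g(a,\dots)=a+1$. We write $x'$ for $g(x,\dots,x)$ and $1$ for $0'$. The predicates $\Add$ and $\Mul$ are the graphs of addition and multiplication.

Numbers will serve as names for values, and we must be able to prove that the names exist. We cannot assume this, since existential axioms are not Harrop. The next proposition supplies the names at no cost in level.

\begin{proposition}\label{prp:cut}
There is a formula $J(y)$ without $\lor$ such that the following have $\lor$-free derivations from finitely many true Horn sentences:
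\[
J(0),\quad J(1),\quad J(a),J(b)\Ra\exists c\,\bigl(O(a,b,c)\land J(c)\bigr)\quad\mbox{for }O=\Add,\Mul.
\]
\end{proposition}

\begin{proof}
Let $I(y)\equiv\forall x\exists z\,\Add(x,y,z)$. We get $I(0)$ and $I(1)$ from $\Add(x,0,x)$ and $\Add(x,1,x')$. Assume $I(a)$ and $I(b)$, and take $c$ with $\Add(a,b,c)$. Given $x$, take $u,v$ with $\Add(x,a,u)$ and $\Add(u,b,v)$. The Horn sentence
\[
\Add(a,b,c)\land\Add(x,a,u)\land\Add(u,b,v)\supset\Add(x,c,v)
\]
shows $I(c)$. So $I$ is closed under addition. Now let
\[
J(y)\equiv I(y)\land\forall x\bigl(I(x)\supset\exists z(\Mul(x,y,z)\land I(z))\bigr).
\]
We get $J(0)$ and $J(1)$ from $\Mul(x,0,0)$ and $\Mul(x,1,x)$. Assume $J(a)$ and $J(b)$. Then $a+b$ and $ab$ exist in $I$. For $x$ in $I$, so do $xa$, $xb$, $xa+xb$ and $(xa)b$. Write the laws $x(a+b)=xa+xb$ and $x(ab)=(xa)b$ as Horn sentences about the graphs, as above. They show that $a+b$ and $ab$ are in $J$.
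\end{proof}

The pairing function $[a,b]=(a+b)^2+a+1$ is injective and exceeds both its arguments. Number the occurrences $N$ of subterms in $M$ by $\#N\le|M|$. For such an $N$, let $\bar x=x_1,\dots,x_m$ be the variables in whose scope it lies, with types $\sigma_1,\dots,\sigma_m$. We use the same letters for individual variables. Put
\[
\mathrm{code}_N(a_1,\dots,a_m)=[\#N,[a_1,[\dots[a_m,0]\dots]]].
\]
Define $\val_\tau(b)\in D_\tau$ by recursion on $b$, for all types $\tau$ at once. If $b=\mathrm{code}_N(\bar a)$ and $N$ has type $\tau$, let
\[
\val_\tau(b)=\den{N}\bigl(\val_{\sigma_1}(a_1),\dots,\val_{\sigma_m}(a_m)\bigr).
\]
Otherwise let $\val_\tau(b)$ be a fixed element of $D_\tau$. We interpret further predicates as follows. There is a separate $\Ap$ or $\Pj_i$ for each function or product type, and we suppress the type subscripts.
\[
\begin{array}{ll}
V_N(\bar a,b):\ \val(b)=\den{N}(\val(\bar a)), & B_i(b):\ \val_\B(b)=i,\\[2pt]
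\Ap(a,b,c):\ \val(c)=\val(a)(\val(b)), & \Pj_i(a,c):\ \val(c)=\pi_i\val(a).
\end{array}
\]
The atom $q_i$ is true iff $\den{M}=i$.

The number $\mathrm{code}_N(\bar x)$ is obtained from $0,1,\bar x$ by $O(|M|)$ additions and multiplications. There is a true Horn sentence whose premisses list these operations and whose conclusion is $V_N(\bar x,y)$, where $y$ is the last result. So Proposition \ref{prp:cut} gives a $\lor$-free derivation, of polynomial size, of
\begin{equation}\label{eq:total}
J(x_1),\dots,J(x_m)\Ra\exists y\,\bigl(J(y)\land V_N(\bar x,y)\bigr).
\end{equation}

Next we define formulas $R_\tau(y)$ in the style of Tait's computability predicates:
\begin{align*}
R_\B(y)&\equiv B_0(y)\lor B_1(y),\\
R_{\tau_0\times\tau_1}(y)&\equiv\textstyle\bigwedge_{i=0,1}\forall w\bigl(\Pj_i(y,w)\supset R_{\tau_i}(w)\bigr),\\
R_{\sigma\to\tau}(y)&\equiv\forall z\forall w\bigl(J(z)\land R_\sigma(z)\land\Ap(y,z,w)\supset R_\tau(w)\bigr).
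\end{align*}
The size of $R_\tau$ is linear in that of $\tau$. Since $J$ and the atoms are inert, $\lv(R_\tau)=\lv(\tau)$.

\begin{proposition}\label{prp:translate}
For each occurrence $N$ of a subterm of $M$, of type $\tau$, one can construct in polynomial time a derivation of level at most $r+1$ of
\[
J(x_1),R_{\sigma_1}(x_1),\dots,J(x_m),R_{\sigma_m}(x_m),\ V_N(\bar x,y)\Ra R_\tau(y).
\]
\end{proposition}

\begin{proof}
We use recursion on $N$. Every implication between atoms cited below is a true Horn sentence. We write $V_N(y)$ for $V_N(\bar x,y)$. To \emph{name} a subterm $P$ is to apply $(\exists E)$ to (\ref{eq:total}), which provides a new $u$ with $J(u)$ and $V_P(u)$.
\begin{enumerate}
\item $N$ is a constant $i$. Use $V_N(y)\supset B_i(y)$.
\item $N=x_j$. Unfold the outermost clause of $R_\tau$ in the hypothesis $R_\tau(x_j)$ and in the goal. According to the form of $\tau$, use one of
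\begin{gather*}
V_N(y)\land B_i(x_j)\supset B_i(y),\qquad V_N(y)\land\Pj_i(y,w)\supset\Pj_i(x_j,w),\\
V_N(y)\land\Ap(y,z,w)\supset\Ap(x_j,z,w).
\end{gather*}
\item $N=\lambda z.P$ with $z:\sigma$. Assume $J(z)\land R_\sigma(z)\land\Ap(y,z,w)$. Use $V_N(y)\land\Ap(y,z,w)\supset V_P(\bar x,z,w)$ and the derivation for $P$. Finish by $(\supset I)$ and $(\forall I)$.
\item $N=PQ$ with $Q:\sigma$. Name $P$ by $u$ and $Q$ by $v$. The derivations for $P$ and $Q$ give $R_{\sigma\to\tau}(u)$ and $R_\sigma(v)$. We also have $J(v)$, and $V_P(u)\land V_Q(v)\land V_N(y)\supset\Ap(u,v,y)$. Apply $(\forall E)$ and $(\supset E)$ directly to $R_{\sigma\to\tau}(u)$.
\item $N=\langle P_0,P_1\rangle$. For each $i$ assume $\Pj_i(y,w)$. Use $V_N(y)\land\Pj_i(y,w)\supset V_{P_i}(w)$ and the derivation for $P_i$. Finish by introduction rules.
\item $N=\pi_iP$. Name $P$ by $u$, and use $V_P(u)\land V_N(y)\supset\Pj_i(u,y)$. Apply elimination rules directly to the conclusion of the derivation for $P$.
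\item $N=\ite{P}{Q_1}{Q_0}$. Name $P$ by $u$. The derivation for $P$ gives $B_0(u)\lor B_1(u)$, to which we apply $(\lor E)$. In case $i$ use $V_P(u)\land B_i(u)\land V_N(y)\supset V_{Q_i}(y)$ and the derivation for $Q_i$.
\end{enumerate}
The derivation for each subterm is used once, so the size is polynomial. The only non-inert hypotheses are formulas $R_\sigma$, possibly conjoined with inert ones, where $\sigma$ is the type of a variable of $M$ or a part of such a type. They have level at most $r$. The succedents have level at most $r+1$, like the types of the subterms of $M$. Hence the derivation has level at most $r+1$.
\end{proof}

Name $M$ by $y$. Proposition \ref{prp:translate} gives $B_0(y)\lor B_1(y)$, and the Horn sentences $V_M(y)\land B_i(y)\supset q_i$ give $q_0\lor q_1$. This derivation has level at most $r+1$, and only the disjunct $q_{\den{M}}$ is derivable. By Proposition \ref{prp:hard}, $\DP(\Sigma,\ell)$ is therefore $\K_\ell$-hard for every finite $\ell\ge3$.

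\medskip
\noindent{\bf Remark}.
The function symbol was needed only for (\ref{eq:total}). If strictly positive $\exists$ were admitted in the antecedent, we could drop $J$ and assume $\forall\bar x\exists y\,V_N(\bar x,y)$. The wrong disjunct would still be underivable. So Theorem \ref{th:closure} does not extend to inert antecedents, even with one constant.

\medskip
Finally, the antecedent can be removed from all our reductions by a substitution like Prucnal's \cite{Prucnal}. Let $H\equiv\bigwedge\Theta$, and replace each atomic formula $p$ in the derivation by $H\supset p$. Since $H$ is closed and $\bot$ was never used, the result is again a derivation, of the same level. The image of each Horn sentence in $\Theta$ has a short $\lor$-free derivation from no assumptions: assume the images of its premisses and $H$, and apply the sentence itself. Cuts on these images leave a derivation of
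\[
\Ra(H\supset q_0)\lor(H\supset q_1).
\]
Again exactly the correct disjunct is derivable.

Combining these lower bounds and those of Section \ref{sec:exp} with Theorems \ref{th:closure} and \ref{th:eval}, we arrive at the classification.

\begin{theorem}\label{th:main}
Let $h=1$ if $\Sigma$ consists of one constant, $h=3$ if it consists of two or more constants, and $h=\infty$ if it contains a constant and a function symbol. For every $1\le\ell\le\infty$ with $\min\{\ell,h\}$ finite,
\[
\DP(\Sigma,\ell)\ \mbox{ is complete for }\ \K_{\min\{\ell,h\}}.
\]
Hardness holds for Horn antecedents with atomic disjuncts, and also for the empty antecedent.
\end{theorem}

\end{document}
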